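# Oracle Inequalities for Informative Relationship Multi-task Learning: The Role of the Off-diagonal Penalty

Claude

*Autonomous unpublished manuscript*

## Highlights

- The $\ell_1$ penalty of sparse informative relationship learning always admits a diagonal optimal relationship matrix.
- For every weight on the off-diagonal entries, we prove an oracle inequality with leading constant one and no restricted eigenvalue condition.
- For separated task groups with sparse exclusive features, a lighter weight gives a fast rate. On an explicit family, it beats every tuning of the original method by a factor $\sqrt d$, up to a logarithm.

## Abstract

Informative relationship multi-task learning splits the parameters of $m$ regression tasks with $d$ features into a shared part and an exclusive part, and learns a sparse task covariance. Under Gaussian noise of variance $\sigma^2$, the existing bound on its total squared error is at least of order $\sigma^2dm$, the error of least squares. We give the off-diagonal entries of the covariance a weight $\gamma\in[0,1]$, where $\gamma=1$ is the original method, and prove an oracle inequality for every $\gamma$ and all normalized designs. We then consider well-conditioned designs, $K$ unknown separated rank-one groups of at most $d$ tasks, and $s$ exclusive features per task. Under explicit balance, sparsity and incoherence conditions, a suitable $\gamma$ gives error $O(\sigma^2(Kd+m\sqrt{dL}+msL))$, where $L$ is logarithmic. This is minimax up to a factor $L$ if the average group size is at most $\sqrt d$ or if $s\ge\sqrt d$. On an explicit family with orthonormal designs, the bound is $O(\sigma^2m\sqrt{dL})$. There, every tuning with $\gamma\in\{0,1\}$ has error at least of order $\sigma^2dm$, and every tuning with any $\gamma$ has error at least of order $\sigma^2m\sqrt d$.

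**Keywords:** Multi-task Learning, Relationship Learning, Oracle Inequality, Minimax Lower Bound

## 1. Introduction

Multi-task learning fits several tasks jointly so that each can use the data of the others. When the relations between tasks are unknown, they can be learned through a task covariance matrix $\Omega$ [2]. With many tasks, most pairs should be unrelated, which suggests an $\ell_1$ penalty on $\Omega$ [3].

Chang et al. [1] combine this idea with a decomposition $W=H+P$ of the parameter matrix. Their method, MTSIRL, learns $\Omega$ from the shared part $H$ and puts an exclusive Lasso penalty on $P$. Their main result [1, Theorems 2 and 3] is an oracle inequality, followed by error and support recovery bounds under a restricted eigenvalue assumption.

However, that result does not show a benefit from joint learning. With $n$ samples per task, its prediction bound is at least $(2\alpha/k_1)^2$, where $\alpha\ge2\sigma\sqrt{dm}/(mn)$. Testing the definition of $k_1$ on a single entry gives $k_1\le(mn)^{-1/2}$. Summed over the $mn$ samples, the bound is therefore at least $16\sigma^2dm$. Separate least squares fits already have expected error at most $\sigma^2dm$.

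Part of this gap comes from the analysis and part from the estimator. To treat both, we weight the off-diagonal entries of $\Omega$ by $\gamma\in[0,1]$, using a penalty introduced in [4, 5]. Our contributions are as follows.

- We prove an oracle inequality for every $\gamma$ and all normalized designs, including $n<d$ (Theorem 2). It covers MTSIRL itself.
- For full-rank designs and separated rank-one groups with balanced, incoherent exclusive features, we prove a fast rate (Theorem 3). The same inequality controls $\hat P$ and $\hat\Omega$. The number of groups may exceed $d$, and no minimum signal strength is needed.
- We prove minimax lower bounds (Theorem 4). For orthonormal designs, we also prove a lower bound that holds for all tunings at once (Theorem 5). It shows that the fast rate cannot hold at $\gamma=1$ or at $\gamma=0$.

**Notations:** $A_i$ is the $i$-th column of $A$, and $A_C$ consists of the columns in $C$. The norms $\|A\|_1$ and $\|A\|_\infty$ are entrywise. The Frobenius, operator and trace norms are $\|A\|_F$, $\|A\|_{op}$ and $\|A\|_*$. The exclusive norm is $\|P\|_{1,2}=(\sum_i\|P_i\|_1^2)^{1/2}$. An unmarked norm is Euclidean.

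## 2. Related work

### 2.1. Robust multi-task learning

The analysis in [1] follows the decomposition methods of [6, 7]. For a rank-$r$ shared part plus a sparse part, the bounds of [8] contain the term $\sigma^2r(d+m)$. They give no gain once the groups span $\mathbb R^d$. Group Lasso bounds [9] require many zero blocks.

Clustered ARMUL [10] attains oracle rates for well-separated clusters. It solves a non-convex problem with the number of clusters as input, and its guarantee assumes $n\gtrsim Kd$. Pairwise fusion [11] is minimax in the number of coefficients that differ from the most common value of their feature. For many distinct dense groups, this number is of order $dm$.

### 2.2. Multi-task relationship learning

Bach, Mairal and Ponce [4] introduced the penalty used here as a semidefinite relaxation of dictionary learning. Ciliberto, Rosasco and Villa [5] applied it to task relations. We know of no earlier oracle inequality for it at intermediate $\gamma$. Tighter atomic norms, which are hard to compute in general, are analyzed in [12, 13].

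The closest rates are those of multi-task averaging [14, 15], where close mean vectors are pooled at a cost of about $\sigma^2\sqrt d$ per task. Those results need no separation, but they rely on tasks being close in Euclidean distance. Theorem 3 allows different loadings of either sign and arbitrarily large exclusive coefficients, so related tasks can be arbitrarily far apart. A related square-root effect appears in [16].

Our proofs use several known ideas: the first-order argument for sharp oracle inequalities [17], the distance from the noise to a subdifferential [18], and certificates for sparse plus low-rank decomposition [19]. The treatment of the noise Gram matrix is adapted from semidefinite sparse PCA [20, 21].

## 3. Methods

### 3.1. The Estimator

Task $i\in\{1,\dots,m\}$, with $m\ge2$, has design $X_i\in\mathbb R^{d\times n_i}$ and response $y_i$. Write $\mathcal XW=(X_i^TW_i)_{i\le m}$ and $y=(y_i)_{i\le m}$. For $\Omega\succeq0$, define

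$$\rho_\gamma(\Omega)=\operatorname{tr}\Omega+\gamma\sum_{i\ne j}|\Omega_{ij}|,\qquad J_\gamma(H,\Omega)=\tfrac12\big[\operatorname{tr}(H\Omega^{-1}H^T)+\rho_\gamma(\Omega)\big].$$

For singular $\Omega$ we use the closed extension

$$\operatorname{tr}(H\Omega^{-1}H^T)=\sup_V\{2\langle V,H\rangle-\langle V^TV,\Omega\rangle\}.\tag{1}$$

This is the pseudoinverse expression if the rows of $H$ lie in the range of $\Omega$, and $+\infty$ otherwise. For $\tau,\lambda>0$, let $(\hat H,\hat\Omega,\hat P)$ be any solution of

$$\min_{H,\ \Omega\succeq0,\ P}\ \tfrac12\|y-\mathcal X(H+P)\|^2+\tau J_\gamma(H,\Omega)+\lambda\|P\|_{1,2},\tag{2}$$

and put $\hat W=\hat H+\hat P$. The objective is convex, closed and coercive, and (2) can be written as a semidefinite program.

For $n_i=n$, MTSIRL with parameters $\lambda_1,\lambda_2,\lambda_3$ is the case $\gamma=1$, $\tau=mn\sqrt{\lambda_1\lambda_3}$, $\lambda=mn\lambda_2/2$, after rescaling $\Omega$.

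### 3.2. Optimization over the Relationship Matrix

Let $N_\gamma(H)=\min_{\Omega\succeq0}J_\gamma(H,\Omega)$. It is well known that $N_0$ is the trace norm.

**Theorem 1.** *(a) For every partition $C_1,\dots,C_K$ of the tasks, with $m_k=|C_k|$,*

$$N_\gamma(H)\le\sum_k\sqrt{1+\gamma m_k}\,\|H_{C_k}\|_*.$$

*(b) $N_1(H)=\sum_i\|H_i\|$, and the minimum is attained at $\Omega=\operatorname{diag}(\|H_1\|,\dots,\|H_m\|)$. This minimizer is unique if no two nonzero columns of $H$ are parallel.*

Part (b) is the semidefinite counterpart of an observation in [4, Section 3.2]. It shows that the relationship term of MTSIRL is a group Lasso penalty on separate tasks. Part (a) shows that a smaller $\gamma$ makes groups of related tasks cheaper.

## 4. Properties

### 4.1. Basic Assumption

The designs are fixed, and $y=f^*+\delta$ with independent $N(0,\sigma^2)$ noise entries. The mean $f^*$ need not be linear unless stated. Features are normalized as in [1]: the diagonal entries of $\Sigma_i=X_iX_i^T$ are at most $1$. We call the designs *orthonormal* if every $\Sigma_i=I$.

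Let $\kappa\ge0$ and $\phi$ be the smallest and largest eigenvalues over all $\Sigma_i$. Fix $\varepsilon\in(0,1)$ and set

$$L=\log\frac{8dm^2}{\varepsilon},\qquad D_1=d+\phi L,\qquad D_2=\max_{i\ne j}\operatorname{tr}(\Sigma_i\Sigma_j)+\phi^2L.$$

Theorem 2(a) needs nothing more. The fast rate for groups uses the following conditions on a pair $(H,P)$.

**Assumption 1.** *Let $b\ge1$ and $\mu=\lambda/\sqrt m$. There is a partition $C_1,\dots,C_K$ such that $H_{C_k}=t_ku_kz_k^T$, with $t_k\ge0$ and unit vectors $u_k,z_k$. Each column of $P$ has at most $s$ nonzero entries, and each row of each $P_{C_k}$ has at most $q$.*

*Put $\theta_k=\gamma+b/m_k$ and $\pi_i=\sqrt m\,\|P_i\|_1/\|P\|_{1,2}$, with $\pi_i=1$ if $P=0$. For all $i$, $k$ and $l\ne k$:*

- *(A1) Balance: $m_k\|z_k\|_\infty^2\le b$ and $1/b\le\pi_i\le b$.*
- *(A2) Separation: $\sqrt{\theta_k\theta_l}\,|\langle u_k,u_l\rangle|\le\gamma/2$.*
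- *(A3) Spread: $\tau\sqrt{\theta_k}\,\|u_k\|_\infty\le\mu/(8b)$.*
- *(A4) Exclusivity: $s\|u_k\|_\infty^2+q\|z_k\|_\infty^2\le1/(6b^2)$.*

For groups of size at least $b/\gamma$, (A2) holds whenever $|\langle u_k,u_l\rangle|\le1/4$. Conditions (A3) and (A4) say that shared directions are not sparse, and that an exclusive feature is used by only a fraction of a group.

### 4.2. Theoretical Analysis

**Theorem 2.** *Let $\gamma\in[0,1]$, with $1/0=\infty$, and take*

$$\lambda\ge\sigma\sqrt{2mL},\qquad \tau^2\ge\sigma^2\min\Big\{24(D_1+\phi m),\ 3\max\big(D_1,\sqrt{D_2L}/\gamma\big)\Big\}.\tag{3}$$

*With probability at least $1-\varepsilon$, the following hold.*

*(a) For all $H$ and $P$,*

$$\|\mathcal X\hat W-f^*\|^2\le\|\mathcal X(H+P)-f^*\|^2+4\tau N_\gamma(H)+4\lambda\|P\|_{1,2}.\tag{4}$$

*(b) If $\gamma=1$, $\kappa>0$ and $\lambda^2\ge k\tau^2+2\sigma^2mL$, then for every $W$ with at most $k$ nonzero columns,*

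$$\|\mathcal X\hat W-f^*\|^2\le\|\mathcal XW-f^*\|^2+4k\tau^2/\kappa.$$

Put $\gamma_0=\sqrt{D_2L}/D_1$, which is at most $1$ because $D_2\le\phi D_1$. The value $\tau^2=3\sigma^2D_1$ is allowed for every $\gamma\ge\gamma_0$.

In the setting of [1], where $H^*$ and $P^*$ have at most $r$ and $c$ nonzero entries, part (b) replaces the bound of order at least $\sigma^2dm$ by $12\sigma^2\min(r+c,m)D_1/\kappa$. This is the usual group Lasso rate [9], as Theorem 1(b) suggests.

The gain from relationship learning appears at $\gamma=\gamma_0$. With $\tau^2=3\sigma^2D_1$ and $\lambda=\sigma\sqrt{2mL}$, Theorem 1(a) bounds the remainder in (4), for every partition, by

$$7\sigma\sum_k\big(D_1+m_k\sqrt{D_2L}\big)^{1/2}\|H_{C_k}\|_*+6\sigma\sqrt{mL}\,\|P\|_{1,2}.\tag{5}$$

For example, normalized Gaussian designs with $\sqrt{dL}\le n\le d$ have $D_1,D_2=O(d)$ with high probability (Appendix A.3). Suppose that $\|H_i\|^2\le n$ and that the groups have size $k$ and rank at most $r$. Per sample, the first term of (5) is then

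$$O\Big(\sigma\sqrt{r\,(d/k+\sqrt{dL})/n}\Big).$$

For bounded $r$ and $k\ge\sqrt d$, this vanishes once $n\gg\sqrt{dL}$, for any number of groups and without separation.

Our main result gives a rate that does not depend on the size of the signal. For the groups in Assumption 1, write $i\not\sim j$ when $i$ and $j$ lie in different groups. Let $\Omega_{kk}$ be the diagonal block indexed by $C_k$, and define

$$\mathcal D(\Omega)=\gamma\sum_{i\not\sim j}|\Omega_{ij}|+\sum_k\operatorname{tr}\big((I-z_kz_k^T)\Omega_{kk}\big).$$

For $\Omega\succeq0$, this vanishes exactly when $\Omega$ is block diagonal with blocks proportional to $z_kz_k^T$.

**Theorem 3.** *Let $\kappa>0$, $L\le d$ and $0<\gamma\le1/2$. Fix $(H,P)$ satisfying Assumption 1. Put $\bar\sigma=\sigma\sqrt\phi$ and $m_*=\max_km_k$, and suppose that*

$$\mu\ge12b\bar\sigma\sqrt L,\qquad \tau^2\ge200\bar\sigma^2(d+m_*)+32b^2sq\mu^2,\qquad \gamma\tau^2\ge13\bar\sigma\tau\sqrt L+50b^2s\mu^2.\tag{6}$$

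*Let $\mathcal E=2\tau^2(K+\gamma m)/\kappa$. With probability at least $1-\varepsilon$,*

$$\|\mathcal X\hat W-f^*\|^2+\frac\tau4\mathcal D(\hat\Omega)+\frac{\mu}{2b}\|\hat P-P\|_1\le\|\mathcal X(H+P)-f^*\|^2+\mathcal E.\tag{7}$$

*If $f^*=\mathcal X(H+P)$, then on the same event*

$$\|\hat W-H-P\|_F^2\le\frac{\mathcal E}\kappa,\qquad\|\hat P-P\|_1\le\frac{2b\mathcal E}\mu,\qquad\|\hat H-H\|_F\le\sqrt{\frac{\mathcal E}\kappa}+\frac{2b\mathcal E}\mu,\tag{8}$$

$$\mathcal D(\hat\Omega)\le4\mathcal E/\tau,\qquad\rho_\gamma(\hat\Omega)\ge N_\gamma(H)-\mathcal E/\tau.\tag{9}$$

*If, in addition, all nonzero entries of $P$ exceed $4b\mathcal E/\mu$ in absolute value, then thresholding $|\hat P|$ at $2b\mathcal E/\mu$ recovers the support of $P$.*

By (9), $\mathcal D(\hat\Omega)/\rho_\gamma(\hat\Omega)$ is small once $\tau N_\gamma(H)\gg\mathcal E$. In this sense $\hat\Omega$ learns the true relations.

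To read off the rate, treat $b,\kappa,\phi$ as constants. Suppose that $m_*\le d$ and that $(1+sq)L$ is at most a small constant times $d$. Then (6) holds with

$$\mu\asymp\sigma\sqrt L,\qquad\tau^2\asymp\sigma^2d,\qquad\gamma\asymp\sqrt{L/d}+sL/d.$$

For pairs satisfying Assumption 1 at this tuning,

$$\mathcal E=O\big(\sigma^2(Kd+m\sqrt{dL}+msL)\big).\tag{10}$$

The tuning does not use $K$ or the partition. The next two theorems assess how far these bounds can be improved.

**Theorem 4.** *Every estimator $\hat f$ satisfies $\sup\Pr(\|\hat f-f^*\|^2\ge0.07\sigma^2M)\ge0.02$, where the supremum is over $f^*=\mathcal X(H+P)$ in either of the following classes.*

*(a) The designs are orthonormal, $N_\gamma(H)\le\sigma k\sqrt d$ and $\|P\|_{1,2}\le\sigma s\sqrt m$, for integers $0\le k\le m$ and $0\le s\le d$. Here $M=\max(kd,sm)$.*

*(b) The designs have $\kappa>0$. Fix a pair satisfying Assumption 1 with all $t_k>0$ and strict inequalities in (A2)–(A4). If its exclusive part is nonzero, also require $1/b<\pi_i<b$. The class consists of all pairs satisfying Assumption 1 with the same groups, the same $z_k$ and the same support $S$ of $P$. Here $M=Kd+|S|$.*

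For $L\le d$ and $\gamma\ge\gamma_0$, part (a) shows that the $H$ term in (4) has the optimal order. The $P$ term is optimal up to $\sqrt L$.

By part (b), (10) is minimax up to a factor $L$ when $|S|\asymp ms$ and either $m/K\le\sqrt d$ or $s\ge\sqrt d$. It is minimax up to constants whenever $Kd$ is the dominant term.

**Theorem 5.** *Let the designs be orthonormal and $f^*=\mathcal X(A\Theta)$, where $\Theta\in\{-1,1\}^{d\times m}$ and $A\ge\sigma$. Put $r=dm/\|\Theta\|_{op}^2$ and*

$$T_\gamma=\max\{d,\min(m,\sqrt d/\gamma)\},\qquad\Phi_\gamma=\min\{dm,\ T_\gamma\max(r,\gamma m)\}.$$

*With probability at least $1-3e^{-d/200}$, simultaneously for all $\gamma\in[0,1]$ and $\tau,\lambda>0$,*

$$\|\mathcal X\hat W-f^*\|^2\ge\sigma^2\Phi_\gamma/100.$$

*In particular, $\Phi_1=dm$, $\Phi_0\ge mr$, and $\Phi_\gamma\ge m\min(r,\sqrt d)$ for every $\gamma$.*

Since the bound is simultaneous, it also covers data-driven tuning. On these instances MTSIRL has error at least of order $\sigma^2dm$, even if all tasks are identical.

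## 5. Example and Analysis

Take orthonormal designs and a $d\times d$ Hadamard matrix. Form $\Theta$ by repeating each column $k$ times, where $\sqrt d\le k\le d$. Then $m=kd$, $K=d$ and $r=d$. Let $H=A\Theta$ with $A\ge\sigma$, let $P=0$, and assume $L\le d/2$.

Assumption 1 and (6) hold with $b=1$, $s=q=0$ and

$$\tau^2=400\sigma^2d,\qquad\gamma=0.65\sqrt{L/d},\qquad\mu=160\sigma\sqrt L.$$

Theorems 3 and 5 give the following comparison, with the probabilities stated there.

| Method | Total squared error |
|---|---|
| MTSIRL ($\gamma=1$), any tuning | at least $\sigma^2md/100$ |
| Trace norm with exclusive Lasso ($\gamma=0$), any tuning | at least $\sigma^2md/100$ |
| Problem (2) with the tuning above | at most $1320\,\sigma^2m\sqrt{dL}$ |
| Problem (2), any $\gamma$ and any tuning | at least $\sigma^2m\sqrt d/100$ |

The intermediate weight gains a factor of order $\sqrt{d/L}$ over both endpoints. It is the best member of the family up to $\sqrt L$. For $k=\sqrt d$, Theorem 4(b) shows that it is also minimax up to $\sqrt L$ over the corresponding class.

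## 6. Discussion

The scale $\gamma\approx\sqrt{L/d}$ has a simple explanation. For orthonormal designs, the Gram matrix of the noise has diagonal entries of order $\sigma^2d$ and off-diagonal entries of order $\sigma^2\sqrt{dL}$. A uniform $\ell_1$ penalty charges both at the larger level and removes the relations. The trace penalty does not charge off-diagonal entries, so it must dominate the whole noise spectrum, of order $\sigma^2(d+m)$.

Several limitations remain. Theorem 3 needs full-rank designs, rank-one separated groups and balanced exclusive parts. Without these we prove only Theorem 2. The tuning uses $\sigma$ and bounds on $b$, $s$, $q$ and $m_*$. The constants are not optimized, and we report no experiments. Finally, Theorem 5 concerns the family (2) and does not show that every polynomial-time method must pay $m\sqrt d$.

## 7. Conclusion

We have replaced a guarantee at the level of least squares by oracle inequalities that measure the benefit of shared knowledge. The general inequality applies to MTSIRL as proposed. The fast rate for dense task groups needs an off-diagonal weight strictly between zero and one, and it is optimal up to logarithms in the regimes identified above.

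## Appendix A. Proofs

### A.1. Preliminaries

Let $G=\mathcal X^*\delta$. Its columns $G_i=X_i\delta_i\sim N(0,\sigma^2\Sigma_i)$ are independent.

**Lemma 1.** *Let $\xi\sim N(0,\Gamma)$ with $\operatorname{tr}\Gamma\le a$ and $\Gamma\preceq cI$, and let $x>0$.*

1. *$\|\xi\|^2\le3(a+cx)$ except with probability $e^{-x}$.*
2. *For fixed $v$, $|\langle v,\xi\rangle|\le\sqrt{2x\,v^T\Gamma v}$ except with probability $2e^{-x}$.*
3. *If $\Xi$ has $k$ independent columns of this kind, then $\|\Xi\|_{op}^2\le12(a+cx+2ck)$ except with probability $e^{-x}$.*

*Proof.* Gaussian concentration gives $\|\xi\|\le\sqrt a+\sqrt{2cx}$, and Cauchy–Schwarz gives part 1. Part 2 is the Gaussian tail bound. For part 3, take a $1/2$-net of the unit sphere of $\mathbb R^k$ with at most $5^k\le e^{2k}$ points. Then $\|\Xi\|_{op}\le2\max_v\|\Xi v\|$ over the net. Apply part 1 to each $\Xi v$ with $x+2k$ in place of $x$. ∎

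**Duality.** By (1), for every $V$,

$$J_\gamma(H,\Omega)\ge\langle V,H\rangle+\tfrac12\big[\rho_\gamma(\Omega)-\langle V^TV,\Omega\rangle\big].\tag{11}$$

Let $\mathbb B$ be the set of $V$ with $\langle V^TV,\Omega\rangle\le\rho_\gamma(\Omega)$ for all $\Omega\succeq0$. It contains every $V$ with $\|V\|_{op}\le1$. It also contains every $V$ with $\|V_i\|\le1$ and $|\langle V_i,V_j\rangle|\le\gamma$ for $i\ne j$.

Write $\mathrm{pen}=\tau J_\gamma(H,\Omega)+\lambda\|P\|_{1,2}$, and $\widehat{\mathrm{pen}}$ for its value at the solution. Call $V$ *dual feasible* if $V\in\tau\mathbb B$ and $\sum_i\|V_i\|_\infty^2\le\lambda^2$. For such $V$, (11) and Cauchy–Schwarz give

$$|\langle V,H+P\rangle|\le\mathrm{pen}.\tag{12}$$

**Optimality.** Let $R=\mathcal X^*(y-\mathcal X\hat W)$. For any $(H,\Omega,P)$, with $W=H+P$, the first-order condition for (2) is

$$\langle R,W-\hat W\rangle\le\mathrm{pen}-\widehat{\mathrm{pen}}.\tag{13}$$

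Put $\Delta=\hat W-W$. Substituting $R=G-\mathcal X^*(\mathcal X\hat W-f^*)$ and expanding the inner product gives

$$\|\mathcal X\hat W-f^*\|^2+\|\mathcal X\Delta\|^2\le\|\mathcal XW-f^*\|^2+2\langle G,\Delta\rangle+2(\mathrm{pen}-\widehat{\mathrm{pen}}).\tag{14}$$

In (14) we always take $\Omega$ to attain $N_\gamma(H)$. When $\kappa>0$, we also have, for every $V$,

$$2\langle G-V,\Delta\rangle\le\|G-V\|_F^2/\kappa+\|\mathcal X\Delta\|^2.\tag{15}$$

### A.2. Proof of Theorem 1

By (1), $J_\gamma$ is convex and positively homogeneous. Hence $J_\gamma$ and $N_\gamma$ are subadditive. For unit vectors $u,z$ and $t\ge0$, optimizing over $\Omega=\omega zz^T$ gives

$$N_\gamma(tuz^T)\le t\sqrt{1-\gamma+\gamma\|z\|_1^2}.\tag{16}$$

Apply this to each term in the singular value decomposition of each $H_{C_k}$, where $\|z\|_1^2\le m_k$. This proves (a).

For (b), the stated diagonal matrix gives $J_1=\sum_i\|H_i\|$. Conversely, take $V_i=H_i/\|H_i\|$, with $V_i=0$ if $H_i=0$. By (11),

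$$J_1(H,\Omega)\ge\sum_i\|H_i\|+\tfrac12\sum_{i,j}\big(|\Omega_{ij}|-\langle V_i,V_j\rangle\Omega_{ij}\big).$$

Every term of the last sum is nonnegative, which proves the formula. At a minimizer, $\Omega_{ij}=0$ whenever $|\langle V_i,V_j\rangle|<1$. If no two nonzero columns are parallel, $\Omega$ is therefore diagonal. Minimizing each diagonal entry gives $\Omega_{ii}=\|H_i\|$. ∎

### A.3. Proof of Theorem 2

Lemma 1 with $x=L$ gives, for all $i\ne j$,

$$\|G\|_\infty\le\sigma\sqrt{2L},\quad\|G_i\|^2\le3\sigma^2D_1,\quad\|G\|_{op}^2\le24\sigma^2(D_1+\phi m),\quad|\langle G_i,G_j\rangle|\le\sigma^2\sqrt{6D_2L}.$$

For the last bound, part 1 gives $\|\Sigma_i^{1/2}G_j\|^2\le3\sigma^2D_2$, and part 2 applies conditionally on $G_j$. The total failure probability is at most $(2dm+m+1+3m^2/2)e^{-L}\le\varepsilon$.

On this event, (3) makes $G$ dual feasible. By (12), $\langle G,\Delta\rangle\le\mathrm{pen}+\widehat{\mathrm{pen}}$. Inserting this in (14) proves (a).

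For (b), take $(H,P)=(W,0)$. Let $V_i=\tau W_i/\|W_i\|$ if $W_i\ne0$, and $V_i=G_i$ otherwise. All columns of $G$ and $V$ have norm at most $\tau$, and $\sum_i\|V_i\|_\infty^2\le k\tau^2+2\sigma^2mL$. Since $\gamma=1$, $V$ is dual feasible. Theorem 1(b) gives $\mathrm{pen}=\langle V,W\rangle$, so $\widehat{\mathrm{pen}}-\mathrm{pen}\ge\langle V,\Delta\rangle$. Now use (14), (15) and $\|G-V\|_F^2\le4k\tau^2$. ∎

**The Gaussian designs of Section 4.2.** Let the design entries be independent $N(0,1/(6n))$, with $\sqrt{dL}\le n\le d$, so that $L\le n$. Apply Lemma 1 to the rows of $X_i$, to $X_i$ itself, and to $\operatorname{vec}(\Sigma_j^{1/2}X_i)$ given $X_j$. With probability at least $1-\varepsilon$, the normalization holds, $\phi=O(d/n)$, and $\operatorname{tr}(\Sigma_i\Sigma_j)\le(d+\phi L/n)/2$. Hence $D_1,D_2=O(d)$.

### A.4. Proof of Theorem 3

By scaling, assume $\bar\sigma=1$. We construct a matrix $V$, close to $G$, that gives linear lower bounds on both penalties. Let $S$ be the support of $P$, and put

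$$\mu_i=\mu\pi_i,\qquad\nu=\mu/b,\qquad\beta=2b^2\nu=2b\mu.$$

Then $\nu\le\mu_i\le b^2\nu$ and $\sqrt{2L}\le\nu/8$.

**Step 1: the signal part.** Let $\zeta_k$ be the sign vector of $z_k$, with sign $+1$ at zero entries. Define

$$Q_k=(1-\gamma)I+\gamma\zeta_k\zeta_k^T,\qquad a_k=\frac{Q_kz_k}{\sqrt{z_k^TQ_kz_k}},\qquad V^0_{C_k}=u_ka_k^T.$$

Note that $z_k^TQ_kz_k=1-\gamma+\gamma\|z_k\|_1^2$ and $\langle Q_k,\Omega_{kk}\rangle\le\rho_\gamma(\Omega_{kk})$. For $i\in C_k$, let $a(i)$ and $z(i)$ be the corresponding entries of $a_k$ and $z_k$. Cauchy–Schwarz gives

$$a(i)^2=\frac{\big((1-\gamma)|z(i)|+\gamma\|z_k\|_1\big)^2}{1-\gamma+\gamma\|z_k\|_1^2}\le(1-\gamma)z(i)^2+\gamma\le\min(1,\theta_k).$$

Together with (A3) and (16), this yields

$$\|V^0\|_F^2\le K+\gamma m,\qquad\tau\|V^0\|_\infty\le\nu/8,\qquad N_\gamma(H)\le\langle V^0,H\rangle.\tag{17}$$

For any $x$, we have $x^T(Q_k-a_ka_k^T)x=\min_t(x-tz_k)^TQ_k(x-tz_k)$. Since $Q_k\succeq(1-\gamma)I$,

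$$Q_k-a_ka_k^T\succeq(1-\gamma)(I-z_kz_k^T).\tag{18}$$

**Step 2: the noise event.** Define the orthogonal projection $\Pi$ by

$$(\Pi A)_{C_k}=(I-u_ku_k^T)A_{C_k}(I-z_kz_k^T).$$

Its kernel has dimension at most $Kd+m$. The columns $g_i$ of $\Pi G$ are centered Gaussian with covariance at most $I$, and columns from different groups are independent. By Lemma 1 and $L\le d$, the following hold for all $k$, all $j$ and all $i\not\sim j$:

$$\|g_j\|_\infty\le\sqrt{2L},\qquad|\langle u_k,g_j\rangle|\le\sqrt{2L},\qquad|\langle g_i,g_j\rangle|\le\sqrt{12dL},$$

$$\|G_{C_k}\|_{op}^2\le24(d+m_k),\qquad\|G-\Pi G\|_F^2\le6K(d+m_*).$$

The failure probability is at most $(2dm+2m^2+3m^2/2+m+1)e^{-L}\le\varepsilon$. The rest of the proof is deterministic on this event.

**Step 3: the exclusive part.** Let $B$ be supported on $S$. Bounding the operator norm by row and column sums gives $\|B_{C_k}\|_{op}\le\sqrt{sq}\,\|B\|_\infty$. On block $k$, with indices suppressed,

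$$B-\Pi B=uu^TB+Bzz^T-uu^TBzz^T.$$

The entries of these three terms are bounded by $\|B\|_\infty$ times $s\|u\|_\infty^2$, $q\|z\|_\infty^2$ and $\sqrt{sq}\,\|u\|_\infty\|z\|_\infty$, respectively. By (A4),

$$\|B-\Pi B\|_\infty\le\|B\|_\infty/(4b^2).\tag{19}$$

Hence $B\mapsto(\Pi B)|_S$ is invertible on matrices supported on $S$, and its inverse has $\ell_\infty$ operator norm at most $4/3$. Choose $B$ so that

$$V=\tau V^0+\Pi G+\Pi B$$

satisfies

$$V_{fi}=\mu_i\operatorname{sign}(P_{fi})-\tfrac\nu4\operatorname{sign}(\hat P_{fi}-P_{fi})\qquad\text{for }(f,i)\in S.$$

The dependence of $B$ on $\hat P$ is harmless, because no further probability bound is used. Since $\|\tau V^0+\Pi G\|_\infty\le\nu/4$, we get $\|B\|_\infty\le\frac43(b^2\nu+\nu/2)\le\beta$. Off $S$, (19) gives

$$|V_{fi}|\le\nu/4+\nu/2\le\mu_i-\nu/4.$$

Because $\sum_i\mu_i^2=\lambda^2$, we have $\lambda\|P'\|_{1,2}\ge\sum_i\mu_i\|P'_i\|_1$ for every $P'$, with equality at $P'=P$. Comparing entry by entry gives

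$$\lambda\|\hat P\|_{1,2}-\lambda\|P\|_{1,2}\ge\langle V,\hat P-P\rangle+\tfrac\nu4\|\hat P-P\|_1.\tag{20}$$

**Step 4: tasks in the same group.** Let $F_k=(\Pi G+\Pi B)_{C_k}$. Then $u_k^TF_k=0$ and $F_kz_k=0$. By (6),

$$\|F_k\|_{op}^2\le48(d+m_k)+2sq\beta^2\le\tau^2/4.$$

Thus $V_{C_k}^TV_{C_k}\preceq\tau^2a_ka_k^T+\frac{\tau^2}4(I-z_kz_k^T)$. Using (18) and $\gamma\le1/2$,

$$Q_k-\tau^{-2}V_{C_k}^TV_{C_k}\succeq\tfrac14(I-z_kz_k^T).\tag{21}$$

**Step 5: tasks in different groups.** For $i\in C_k$, write $V_i=\tau a(i)u_k+g_i+e_i$, where

$$e_i=(I-u_ku_k^T)x_i,\qquad x_i=B_i-z(i)B_{C_k}z_k.$$

By (A4) and (A1), respectively,

$$\|x_i\|\le\beta\sqrt s\,(1+\sqrt q\,\|z_k\|_\infty)\le\tfrac32\beta\sqrt s,\qquad\|x_i\|_1\le(1+\sqrt b)s\beta\le s\beta^2/\nu.$$

Let $j\in C_l$ with $l\ne k$. Condition (A2) and $\gamma\le\theta_l$ imply $\sqrt{\theta_k}\,|\langle u_k,u_l\rangle|\le\sqrt{\theta_l}/2$. The terms of $\langle V_i,V_j\rangle$ satisfy

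$$\begin{aligned}
\tau^2|a(i)a(j)\langle u_k,u_l\rangle|&\le\gamma\tau^2/2,\\
|\langle g_i,g_j\rangle|&\le\tau\sqrt L/4,\\
|\langle e_i,e_j\rangle|&\le\tfrac94s\beta^2,\\
\tau|a(i)\langle u_k,g_j\rangle|&\le\tau\sqrt{2L},\\
\tau|a(i)\langle u_k,e_j\rangle|&\le\tau\sqrt{\theta_k}\big(\|u_k\|_\infty+|\langle u_k,u_l\rangle|\,\|u_l\|_\infty\big)\|x_j\|_1\le\tfrac3{16}s\beta^2,\\
|\langle e_i,g_j\rangle|&\le\|x_i\|_1\big(\|g_j\|_\infty+|\langle u_k,g_j\rangle|\big)\le\tfrac14s\beta^2.
\end{aligned}$$

Each of the last three types occurs twice. Summing and using (6),

$$|\langle V_i,V_j\rangle|\le\tfrac12\gamma\tau^2+3.1\tau\sqrt L+12.5b^2s\mu^2\le\tfrac34\gamma\tau^2.\tag{22}$$

Apply (11) with $V/\tau$. By (21) and (22),

$$\tau J_\gamma(\hat H,\hat\Omega)\ge\langle V,\hat H\rangle+\tfrac\tau8\mathcal D(\hat\Omega).$$

Since $\Pi H=0$, (17) also gives $\tau N_\gamma(H)\le\langle V,H\rangle$. Adding (20),

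$$\widehat{\mathrm{pen}}-\mathrm{pen}\ge\langle V,\Delta\rangle+\tfrac\tau8\mathcal D(\hat\Omega)+\tfrac\nu4\|\hat P-P\|_1.\tag{23}$$

**Step 6: conclusion.** The matrix $G-V$ is the orthogonal sum of $G-\Pi G-\tau V^0$ and $-\Pi B$. By (6),

$$\|G-\Pi G\|_F^2\le0.03K\tau^2,\qquad\|\Pi B\|_F^2\le ms\beta^2\le0.08\gamma m\tau^2.$$

With (17), this gives

$$\|G-V\|_F^2\le\big((1+\sqrt{0.03})^2+0.08\big)\tau^2(K+\gamma m)\le\kappa\mathcal E.$$

Combining (14), (15) and (23) proves (7). The bounds (8), the first bound in (9) and the support statement follow directly.

For the second bound in (9), optimality under rescaling of $\hat\Omega$ gives $\rho_\gamma(\hat\Omega)=J_\gamma(\hat H,\hat\Omega)$. By (18) and (A2), $V^0\in\mathbb B$. Therefore (17) and (8) yield

$$\rho_\gamma(\hat\Omega)\ge\langle V^0,H+\Delta-(\hat P-P)\rangle\ge N_\gamma(H)-\frac{\mathcal E}{\sqrt2\,\tau}-\frac{\mathcal E}{4\tau}\ge N_\gamma(H)-\frac{\mathcal E}\tau.\qquad∎$$

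### A.5. Proof of Theorem 4

The case $M=0$ is trivial. Suppose that the class of means contains all points $f_0+\sigma\sum_{j\le M}\eta_j\psi_j$, where the $\psi_j$ are orthonormal and $\eta\in\{-1,1\}^M$. Projecting $\hat f$ onto the convex hull of these points does not increase its loss there. The loss is then at most $4\sigma^2M$.

Under the uniform prior on $\eta$, any rule misses each sign with probability at least $\Pr(N(0,1)>1)>0.158$. Each miss costs at least $\sigma^2$. If $p$ is the average probability of a loss of at least $0.07\sigma^2M$, then $0.158\le0.07+4p$, so $p\ge0.02$. It remains to find such a cube in each class.

For (a), take $P=0$ and fill $k$ columns of $H$ with entries $\pm\sigma$. This is allowed because $N_\gamma\le N_1$. Alternatively, take $H=0$ and fill $s$ rows of $P$ with entries $\pm\sigma$.

For (b), let $\mathcal U$ be the space of matrices $U+B$, where $U_{C_k}=x_kz_k^T$ for some $x_k\in\mathbb R^d$ and $B$ is supported on $S$. If $U+B=0$, then $\Pi B=0$, and (19) forces $B=0$. So $\mathcal U$ and $\mathcal X\mathcal U$ have dimension $Kd+|S|$.

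Let $(H,P)$ be the fixed pair, and center a cube with directions in $\mathcal X\mathcal U$ at $A\,\mathcal X(H+P)$. As $A\to\infty$, the $u_k$ and $\pi_i$ of every vertex converge to those of $(H,P)$. The $z_k$ are unchanged, and the support is $S$ for large $A$. By strictness, all vertices then satisfy Assumption 1. ∎

### A.6. Proof of Theorem 5

Assume $\sigma=1$, so $G$ has independent standard normal entries. For $Z\sim\chi^2_N$, [22, Lemma 1] states that each of the events $Z\ge N+2\sqrt{Nx}+2x$ and $Z\le N-2\sqrt{Nx}$ has probability at most $e^{-x}$. Take $N=dm$ and $x=N/200$, and add a Gaussian tail bound. With probability at least $1-3e^{-d/200}$,

$$0.9\sqrt{dm}\le\|G\|_F\le1.1\sqrt{dm},\qquad\langle G,\Theta\rangle\le0.1\sqrt d\,\sqrt{dm}.$$

This event does not depend on the tuning. Let $\Delta=\hat W-A\Theta$, so that $R=G-\Delta$ and $\|\mathcal X\Delta\|=\|\Delta\|_F$. If $\|\Delta\|_F>0.1\sqrt{dm}$, the claim holds. Otherwise,

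$$0.8\sqrt{dm}\le\|R\|_F\le1.2\sqrt{dm}.$$

**Step 1: the penalties must be large.** Apply (13) to the sum of the solution and an arbitrary triple $(H,\Omega,P)$. Subadditivity gives $\langle R,H+P\rangle\le\mathrm{pen}$.

The triple $(0,0,R)$ gives $\|R\|_F^2\le\lambda\sqrt d\,\|R\|_F$, so $\lambda^2\ge0.64m$. The triple $(R\Omega/\tau,\Omega,0)$ gives

$$\langle R^TR,\Omega\rangle\le\tau^2\rho_\gamma(\Omega)\qquad\text{for all }\Omega\succeq0.$$

Taking $\Omega=I$ yields $\tau^2\ge0.64d$. Now take $\Omega=R^TR$. Its rank is at most $d$, so $\operatorname{tr}\Omega\le\sqrt d\,\|\Omega\|_F$. Also $\|\Omega\|_1\le m\|\Omega\|_F$. Hence

$$0.64m\sqrt d\le\operatorname{tr}\Omega/\sqrt d\le\|\Omega\|_F\le\tau^2(\sqrt d+\gamma m).$$

Together these bounds give $\tau^2\ge0.32T_\gamma$.

**Step 2: large penalties cause bias.** Put $t=(0.32\Phi_\gamma/(dm))^{1/2}<0.6$. Then $mt^2\le\lambda^2$ and $t^2dm\le\tau^2\max(r,\gamma m)$. The latter means that $\|t\Theta\|_{op}\le\tau$ or that every column of $t\Theta$ has squared norm at most $\gamma\tau^2$. In both cases $t\Theta$ is dual feasible.

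By (13) at the zero triple and by (12),

$$\langle R,\hat W\rangle\ge\widehat{\mathrm{pen}}\ge\langle t\Theta,\hat W\rangle.$$

Substitute $\hat W=A\Theta+\Delta$, and use $A\ge1$ and $\|R-t\Theta\|_F\le1.8\sqrt{dm}$. This gives

$$\langle R,\Theta\rangle\ge t\,dm-1.8\sqrt{dm}\,\|\Delta\|_F.$$

On the other hand, $R=G-\Delta$ gives $\langle R,\Theta\rangle\le\sqrt{dm}\,(0.1\sqrt d+\|\Delta\|_F)$. Since $r\ge1$, we have $\Phi_\gamma\ge d$. Therefore

$$2.8\|\Delta\|_F\ge\sqrt{0.32\Phi_\gamma}-0.1\sqrt d\ge0.46\sqrt{\Phi_\gamma},$$

which proves the bound.

Finally, $\Phi_1=dm$ because $T_1\ge d$, and $\Phi_0\ge mr$ because $T_0\ge m$ and $r\le d$. For any $\gamma$, either $T_\gamma\ge m$ or $\gamma T_\gamma\ge\sqrt d$. Hence $\Phi_\gamma\ge m\min(r,\sqrt d)$. ∎
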